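# Learning To Learn A Common Subspace Is Hard Under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-learn (LTL) uses past tasks to choose an algorithm that needs few examples on a new one. For Ridge Regression around a common mean, this choice is a Least Squares problem in every environment. We ask whether the metric of the regularizer can also be learned efficiently. We show that it cannot, assuming that Learning With Errors (LWE) in dimension $N$ requires circuits of size $2^{N^\theta}$ for some $\theta\in(1/2,1)$. We construct environments of noiseless linear regression tasks in $\mathbb R^d$ whose regression vectors lie exactly in a common subspace of dimension $k\le(\log d)^2$. The inputs are sub-Gaussian, with singular covariances that depend on the task. Ridge Regression with a suitable rank-one metric has vanishing risk from three examples. Yet, on average over these environments, every polynomial-time meta-algorithm is asymptotically no better than predicting zero, even with $2^{(\log d)^\gamma}$ examples, for any fixed $0<\gamma<2-1/\theta$. In the other direction, $O(k)$ examples give any constant accuracy on noiseless tasks in time $d^{O(k)}$. Under norm and moment bounds, polynomial time suffices if the regression vector is independent of the input distribution.

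## 1 Introduction

In learning-to-learn (LTL), tasks are drawn from an unknown meta-distribution, called the environment, and their data are used to select an algorithm for future tasks [6]. The hope is to need far fewer examples per task than independent task learning (ITL). The standard illustration is linear regression with a shared representation. If all regression vectors lie in one $k$-dimensional subspace of $\mathbb R^d$, a new task should cost about $k$ examples once that subspace has been learned [11, 19, 26].

Denevi, Ciliberto, Stamos and Pontil [9] identified a form of LTL that is computationally easy. They considered Ridge Regression around a common mean and observed that its transfer risk is a Least Squares (LS) function of that mean. This holds even when the regression vector of a task depends on its input distribution, as in their second example of an environment. A mean cannot represent a shared subspace, however [23]. For that one learns the metric of the regularizer, in which the transfer risk is not convex. Efficient methods for the metric either minimize a convex proxy or restrict the input distributions. This leaves open whether some other efficient method could do for the metric what LS does for the mean.

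In this work we show that none can, under subexponential hardness of Learning With Errors (LWE). Our first contribution is a family of environments whose tasks are noiseless and share a subspace exactly, but on which efficient LTL saves at most a polylogarithmic factor of examples over ITL. The meta-algorithm may draw as many examples from each training task as its running time allows, and it may use any kind of predictor. Suppose, for instance, that LWE requires circuits of size $2^{N^\theta}$ for every $\theta<1$. Then the subspace can have dimension $(\log d)^{0.02}$, while polynomial-time meta-algorithms fail with $2^{(\log d)^{0.99}}$ examples.

Our second contribution locates the difficulty. For noiseless tasks with polynomially bounded norms and a bounded fourth moment of the labels, it disappears when the regression vector is independent of the input distribution. For arbitrary noiseless tasks, time $d^{O(k)}$ suffices. Under the stronger assumption just mentioned, the exponent cannot be reduced to $k^c$ for any $c<1/2$.

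**Paper organization.** Sec. 2 defines the problem, presents the two tractable cases and states the hardness assumption. Sec. 3 constructs the environments. Sec. 4 contains the main theorem and the reduction, and Sec. 5 lists open questions. The remaining proofs are in the appendix.

**Previous work.** Learning a mean is studied in [3, 9, 18], and learning a metric in [8, 15, 19, 24]. The moment method of [26] recovers a shared subspace from isotropic inputs. Task-dependent covariances are treated in [11] by non-convex risk minimization under a covariance comparison, and in [27] with enough data to whiten each task. Distribution-free sample complexities for shared linear representations in classification are given in [1].

Closest to our question is [4], which constructs a Boolean concept class for which efficient multitask learning is impossible. Low-rank matrix completion is known to be hard in the worst case when the output must itself have low rank [12]. We are not aware of an earlier published lower bound for noiseless linear regression with an exactly shared subspace, arbitrary predictors and any polynomial number of tasks.

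Our proof borrows three ideas. Deriving hardness of learning from a decryption function goes back to [16], and to [17] for lattice schemes. Interpolating a function of sums on their typical values is used in [2, 7], and related polynomial lifts give LWE-based hardness for noisy halfspaces [10, 25]. Storing the rare errors of a low-degree computation in a short seed is inspired by [14]. The new step is to let a second polynomial locate these errors, so that one fixed subspace of small dimension corrects them in all tasks.

## 2 Learning-to-Learn Problem

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $[m]=\{1,\dots,m\}$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. Asymptotic notation refers to $d\to\infty$, and $L=\log d$.

### 2.1 Environment and Transfer Risk

**Assumption 1** (Noiseless tasks in a common subspace). *The environment $\rho$ samples tasks $\mu=(w,p)$, with $w\in\mathbb R^d$ and $p$ a distribution on $\mathbb R^d$. An example from $\mu$ is a pair $(x,y)$ with $x\sim p$ and $y=\langle x,w\rangle$. There is a subspace $U$ of dimension at most $k$ such that $w\in U$ almost surely.*

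A *meta-algorithm* $\mathcal A$ is a randomized procedure that draws tasks from $\rho$ and examples from these tasks. It then receives $n$ examples $Z_n=(X_n,\mathbf y_n)$ and a further input $x$ from a fresh task, and outputs a prediction $\hat y$ of the label $y$. Its *transfer risk* is

$$\mathcal E_n(\mathcal A)=\tfrac12\,\mathbb E(\hat y-y)^2 ,$$

where the expectation covers all the randomness. Its running time counts the bit operations of both phases. All examples in our hard environments are rational and are given exactly.

### 2.2 The Family of Learning Algorithms

Ridge Regression with mean $h$ and metric $D\succeq0$ returns

$$w_{h,D}(Z_n)=h+DX_n^\top\big(X_nDX_n^\top+I\big)^{-1}(\mathbf y_n-X_nh).\tag{1}$$

For invertible $D$, this vector minimizes $\|X_nw-\mathbf y_n\|^2+\langle w-h,D^{-1}(w-h)\rangle$. We denote its transfer risk by $\mathcal E_n(h,D)$. The family of [9] corresponds to $D=\Lambda I$ with $\Lambda>0$, and ITL to the further choice $h=0$.

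**Remark 1** (The Mean Is Easy). For $D=\Lambda I$, the prediction error is $\langle(I+\Lambda X_n^\top X_n)^{-1}x,\,h-w\rangle$, which is affine in $h$. This is the LS structure of [9, Prop. 1]. Suppose that $\|x\|\le1$ and $\|w\|\le W$. Projected stochastic gradient descent then minimizes $\mathcal E_n(\cdot,\Lambda I)$ over $\|h\|\le W$ to accuracy $\varepsilon$, using $O(W^4/\varepsilon^2)$ tasks of $n+1$ examples. The joint law of $w$ and $p$ is arbitrary.

### 2.3 Two Tractable Cases

Without dependence between $w$ and $p$, a good metric is also found by LS. Both statements below are proved in App. B.

**Proposition 1** (Independent Inputs). *Let Asm. 1 hold, with $w$ independent of $p$, $\|x\|\le1$ and $\|w\|\le W$. For every $\varepsilon\in(0,1)$, a meta-algorithm using $\mathrm{poly}(d,n,W,1/\varepsilon)$ tasks attains*

$$\mathcal E_n\le\frac12\sqrt{\frac{k\,\mathbb Ey^4}{n+1}}+\varepsilon .$$

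*Each task costs one eigendecomposition and $\mathrm{poly}(d,n)$ arithmetic operations.*

With arbitrary dependence, the problem becomes linear after a lift to dimension $d^{O(k)}$.

**Proposition 2** (Arbitrary Inputs). *Let Asm. 1 hold and let $n\ge k$. A meta-algorithm using $T$ tasks of $n+1$ examples attains*

$$\mathbb P(\hat y\ne y)\le\frac{k}{n+1}+\frac{(d+1)^k}{T+1}.$$

*On rational data, its running time is polynomial in $T$, $((n+1)d)^{k}$ and the bit length of the data.*

### 2.4 The Hardness Assumption

For an integer $N$, let $q$ be the power of two in $[N^2,2N^2)$. An *LWE sample* with key $s\in\mathbb Z_q^N$ is a pair $(a,\langle a,s\rangle+e\bmod q)$. Here $a$ is uniform in $\mathbb Z_q^N$, and $e$ is an independent centered Gaussian of standard deviation $N$, rounded to the nearest integer.

**Assumption 2** (LWE with exponent $\theta$). *For all large $N$, no randomized circuit of size $2^{N^\theta}$ distinguishes, with advantage greater than $1/N$, independent LWE samples with a common uniform key from independent uniform elements of $\mathbb Z_q^{N+1}$.*

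LWE with these parameters admits a quantum reduction from worst-case lattice problems with polynomial approximation factors [21, 22]. The best known attacks take time $2^{\Omega(N)}$, so Asm. 2 is believed for every $\theta<1$. We need it for one $\theta>1/2$.

## 3 The Encrypted Environment

Each task is built from $m$ encrypted random signs. A linear function, common to all tasks, decrypts nearly all of them, and a few task-specific coefficients repair the others. Fix $\gamma\in(0,1)$ and set

$$\ell=\lceil L^\gamma\rceil,\quad m=4^\ell,\quad N=\Big\lfloor\frac{L^{2-\gamma}}{(\log L)^8}\Big\rfloor,\quad r=\Big\lceil\frac N\ell\Big\rceil,\quad k=2r+1,$$

$$B=\log q,\qquad \Delta=\lceil2\sqrt{N\ell}\,\rceil,\qquad J=5\Delta B^2 .$$

From now on $d$ is sufficiently large. Since $J\log N=O(\sqrt{N\ell}\,\log^3N)=O(L/\log L)$, we have

$$k\le L^{2-2\gamma},\qquad m=d^{o(1)},\qquad N^J=d^{o(1)},\qquad L=o(N),\qquad N=o(L^2).\tag{2}$$

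### 3.1 The Decryption Step

We use the secret-key form of Regev's encryption [22]. To encrypt $\beta\in\{-1,1\}$, take an LWE sample and add $q/2$ to its last entry if $\beta=-1$. We regard the resulting ciphertext $\xi=(a,b)$ as a string of $(N+1)B$ bits. Let $\mathrm{Dec}_s(\xi)=1$ if $b-\langle a,s\rangle$ is congruent modulo $q$ to an element of $[-q/4,q/4)$, and let $\mathrm{Dec}_s(\xi)=-1$ otherwise. Decryption returns $\beta$ unless $|e|\ge q/4$, an event of probability at most $2e^{-N^2/50}$.

**Lemma 3** (Self-Checking Decryption). *For every key $s$ there are real polynomials $P_s$ and $F_s$ in the bits of $\xi$, of degree at most $J$ and bounded by $N^J$ in absolute value on bit strings, such that:*

1. *$F_s$ takes non-negative integer values;*
2. *if $F_s(\xi)=0$, then $P_s(\xi)=\mathrm{Dec}_s(\xi)$;*
3. *if $a$ is uniform, then $\mathbb P(F_s(\xi)\neq0)\le m^{-5}$.*

The proof is in App. B. We call $\xi$ *flagged* if $F_s(\xi)\ne0$.

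Let $\phi(\xi)\in\{-1,1\}^{d_0}$ list the parities of all sets of at most $J$ bits of $\xi$. This map does not depend on $s$, and $d_0\le N^{2J}$. Fourier expansion and Parseval's identity give vectors $u_P,u_F$, depending on $s$, with

$$P_s=\langle u_P,\phi\rangle,\qquad F_s=\langle u_F,\phi\rangle,\qquad \|u_P\|,\|u_F\|\le N^J .$$

### 3.2 The Correction Step

A *pool* consists of independent uniform signs $\beta_1,\dots,\beta_m$ and independent encryptions $\xi_1,\dots,\xi_m$ of them. It is *valid* if all ciphertexts decrypt correctly and at most $r$ are flagged. For every $s$, Lemma 3 and a union bound give

$$\mathbb P(\text{some flag})\le m^{-4},\qquad \mathbb P(\text{invalid})\le m^{-4r}+2me^{-N^2/50}\le2^{-N}.\tag{3}$$

Fix the vectors $v_1,\dots,v_m\in[0,1]^{2r}$ of Lemma 6 in App. A, any $r$ of which are linearly independent. Define

$$\psi_j=\big(\phi(\xi_j),\ v_j\otimes\phi(\xi_j)\big)\in\mathbb R^{kd_0},\qquad U_s=\big\{(c_0u_P,\ c\otimes u_F):c_0\in\mathbb R,\ c\in\mathbb R^{2r}\big\}.$$

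By Eq. (2), $kd_0\le d$, and we embed these objects in $\mathbb R^d$ by appending zeros. The subspace $U_s$ has dimension at most $k$ and does not depend on the pool.

For a valid pool, let $c$ be the minimum-norm solution of

$$\langle c,v_j\rangle=\frac{\beta_j-P_s(\xi_j)}{F_s(\xi_j)}\qquad\text{for all flagged }j .$$

By Lemmas 3 and 6, it exists and $\|c\|\le m^3\sqrt r\,(1+N^J)$. We obtain, for **every** $j\in[m]$,

$$\big\langle(u_P,\ c\otimes u_F),\ \psi_j\big\rangle=P_s(\xi_j)+F_s(\xi_j)\langle c,v_j\rangle=\beta_j .\tag{4}$$

For flagged $j$, this is the definition of $c$. For the other indices, the second term vanishes and the first is the correct decryption.

### 3.3 The Mixing Step

Let $M=2^N$, and let $g_1,\dots,g_m$ be independent copies of $\sum_{i=1}^N2^{-i}\epsilon_i$, where the $\epsilon_i$ are independent uniform signs. Each $g_j$ is uniform on a symmetric grid of $M$ points in $[-1,1]$ with spacing $2/M$. Its variance is $\varsigma^2=(1-M^{-2})/3$. Let $R$ be the least power of two with $R\ge\sqrt{mkd_0}$.

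The environment $\rho_s$ draws a pool. If the pool is valid, the task has $w=R\,(u_P,c\otimes u_F)$, and each of its examples uses fresh coefficients $g_j$:

$$x=\frac1{R\sqrt m}\sum_{j=1}^mg_j\psi_j,\qquad y=\langle x,w\rangle=\frac1{\sqrt m}\sum_{j=1}^mg_j\beta_j .\tag{5}$$

The last equality follows from Eq. (4). If the pool is invalid, the task has $w=0$ and inputs uniform on $\{-1/d,1/d\}^d$.

Thus $\rho_s$ satisfies Asm. 1 with $U=U_s$. From Eqs. (2) and (5),

$$\|x\|\le1,\qquad\|w\|\le d^{o(1)},\qquad\mathbb Ey^2\le\tfrac13,\qquad\mathbb Ey^4\le3 .$$

In particular, predicting zero has transfer risk at most $1/6$. In every task, $x$ is a linear image of independent uniform signs. Hence it is centered and sub-Gaussian, with $\mathbb E e^{\langle z,x\rangle}\le e^{\mathbb E\langle z,x\rangle^2/2}$ for all $z$.

## 4 Computational Analysis

The main theorem compares Ridge Regression with a good metric, ITL and arbitrary efficient meta-algorithms on the same environments. Only its last point uses Asm. 2.

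**Theorem 4** (Hardness of Learning a Common Subspace). *Fix $\gamma\in(0,1)$. For all large $d$, the environments $\rho_s$ satisfy Asm. 1 with $k\le L^{2-2\gamma}$, and the following hold with $m=4^{\lceil L^\gamma\rceil}$.*

1. *For every $s$ and $n\ge k$, some metric $D$ of rank at most $k$ has $\mathcal E_n(0,D)\le1/d$.*
2. *For every $s$, some rank-one metric $D$ with $\|D\|\le d^{o(1)}$ has $\mathcal E_n(0,D)\le16/m$ for all $3\le n\le m$.*
3. *For every $s$ and $n\ge m$, ITL has $\mathcal E_n(0,\Lambda I)\le1/d$ for all large $\Lambda$.*
4. *Let Asm. 2 hold for some $\theta\in(1/2,1)$, let $\gamma<2-1/\theta$, and fix $0<\kappa<\theta(2-\gamma)-1$. Every meta-algorithm $\mathcal A$ running in time $d^{L^\kappa}$ satisfies, for all $n\le m/L^2$,*
$$\mathbb E_s\,\mathcal E_n(\mathcal A)\ge\tfrac16-o(1),$$
*where $s$ is uniform and the risk is evaluated in $\rho_s$.*

The time bound in point 4 exceeds every polynomial in $d$, and $m/L^2\ge2^{L^\gamma}$. We prove this point here. Points 1–3 are proved in App. C.

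**Proof.** Let $t=\lceil d^{L^\kappa}\rceil$ and $K=\lceil N^{1/4}\rceil$, and let $\mathrm{cl}$ denote clipping to $[-K,K]$.

*The distinguisher.* Given $(t+1)m$ elements of $\mathbb Z_q^{N+1}$, draw a uniform sign for each, and add $q/2$ to its last entry when the sign is $-1$. Group the results into $t$ training pools and one test pool. Run $\mathcal A$, generating examples by the two sums in Eq. (5). These sums use the ciphertexts and the signs, but neither $s$ nor $c$. If $\mathcal A$ has not answered after $t$ steps, set $\hat y=0$. Finally, compute

$$\Theta=\big(\mathrm{cl}(\hat y)-\mathrm{cl}(y)\big)^2\in[0,4K^2]$$

and accept with probability $\Theta/(4K^2)$, implemented to within $1/N$.

With $n$ and the $v_j$ hard-wired, this is a circuit of size $\mathrm{poly}(t,d)=2^{O(L^{1+\kappa})}$. Since $N^\theta=L^{\theta(2-\gamma)-o(1)}$, the size is below $2^{N^\theta}$. By Asm. 2,

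$$\big|\mathbb E_{\rm LWE}\Theta-\mathbb E_{\rm unif}\Theta\big|\le12K^2/N=o(1).\tag{6}$$

*LWE samples.* In this case the pools have the law of Sec. 3.2, and each valid pool produces exactly the examples of its task in $\rho_s$. Clipping is a contraction, so Eq. (3) gives

$$\mathbb E_{\rm LWE}\Theta\le2\,\mathbb E_s\mathcal E_n(\mathcal A)+4K^2(t+1)2^{-N}=2\,\mathbb E_s\mathcal E_n(\mathcal A)+o(1).\tag{7}$$

*Uniform samples.* Now the sign vector $\beta$ of the test pool is independent of its ciphertexts. Let $\mathcal G_0$ contain all the randomness of the simulation of $\mathcal A$ except $\beta$, the unshifted samples of the test pool, and the coefficients $g$ of the test input. In particular, $\mathcal G_0$ contains the ciphertexts of the test pool and is independent of $\beta$. Let $\mathcal G$ consist of $\mathcal G_0$ and the $n$ labels from the test task. The prediction is a function of $(\mathcal G,g)$, and $g$ is independent of $(\mathcal G,\beta)$.

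For each label $y_i$, the number $M\sqrt m\,y_i$ is an integer of absolute value at most $mM$. Hence the $n$ labels have entropy at most $n\ln(3mM)$. Write $\hat\beta_j=\mathbb E[\beta_j|\mathcal G]$. A sign of mean $z$ has entropy at most $\ln2-z^2/2$, so subadditivity of entropy gives

$$m\ln2-n\ln(3mM)\le H(\beta\,|\,\mathcal G)\le m\ln2-\tfrac12\sum_j\mathbb E\hat\beta_j^2 .$$

Therefore $\frac1m\sum_j\mathbb E\hat\beta_j^2\le2n\ln(3mM)/m=O(N/L^2)=o(1)$.

Since $\mathbb E[y\,|\,\mathcal G,g]=m^{-1/2}\sum_jg_j\hat\beta_j$, every function of $(\mathcal G,g)$ predicts $y$ with mean square error at least

$$\varsigma^2\Big(1-\frac1m\sum_j\mathbb E\hat\beta_j^2\Big)=\tfrac13-o(1).$$

This applies to $\mathrm{cl}(\hat y)$. Moreover, $\mathbb E(y-\mathrm{cl}(y))^2\le\mathbb Ey^4/K^2\le3/K^2$. The triangle inequality in $L^2$ gives $\mathbb E_{\rm unif}\Theta\ge1/3-o(1)$. Together with Eqs. (6) and (7), this proves point 4. ∎

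Points 3 and 4 show that efficient LTL saves at most a factor $L^2$ of the $m$ examples that suffice for ITL, whereas a rank-one metric needs three. The theorem also limits how much Prop. 2 can be improved.

**Corollary 5** (Dependence on the Dimension of the Subspace). *Let Asm. 2 hold for every $\theta<1$. Fix $\varepsilon\in(0,1)$ and $c\in(0,1/2)$, and take $\gamma=1-\varepsilon$, so that $k\le L^{2\varepsilon}$. Every meta-algorithm running in time $d^{k^c}$ has $\mathbb E_s\mathcal E_n\ge1/6-o(1)$ for all $n\le2^{L^{1-\varepsilon}}$. On the other hand, any fixed positive risk is attained on every $\rho_s$ with $n=O(k)$, in time $d^{O(k)}$.*

**Proof.** Take $\kappa=2c\varepsilon$, so that $k^c\le L^\kappa$. Choose $\theta<1$ with $\theta(1+\varepsilon)-1>\kappa$ and apply point 4.

For the second claim, use Prop. 2 with $n=Ck$ and $T=C(d+1)^k$, for a large constant integer $C$. The prediction is wrong with probability at most $2/C$. Since $\mathbb Ey^4\le3$, clipping it at $C^{1/4}$ gives risk $O(C^{-1/2})$. ∎

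**Remark 2** (A Mean Versus a Direction). In $\rho_s$, all but a fraction $m^{-4}+2^{-N}$ of the tasks have the same regression vector $u=R(u_P,0)$. On the remaining tasks, $\langle u,x\rangle$ can be very large. Using $u$ as a mean exposes the square loss to these values. Using $u$ as a direction lets each task rescale it, which caps their effect. This rescaling is also what breaks the LS structure of Rem. 1.

## 5 Conclusion and Future Work

The common mean of Ridge Regression can be learned efficiently whatever the dependence between regression vectors and inputs. Under subexponential LWE, we showed that this fails for a common metric, even of rank one, and for a subspace shared exactly by noiseless tasks. The lower bound covers all efficient methods, including convex relaxations and gradient-based meta-learning. General guarantees for such methods therefore need assumptions beyond the existence of a shared representation.

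Three questions remain open. Our gap in the number of examples is at best $2^{(\log d)^{1-\varepsilon}}$, and we do not know whether it can be made polynomial in $d$. The exponent of the running time lies between $k^{1/2-o(1)}$ and $O(k)$. Finally, our tasks have singular input covariances, and we do not know whether hardness persists for well-conditioned covariances when training tasks are small.

# Appendix

App. A provides the vectors used in the correction step. App. B proves Props. 1 and 2 and Lemma 3. App. C completes the proof of Thm. 4.

## A Auxiliary Results

**Lemma 6.** *Let $m\ge8r$. There are $v_1,\dots,v_m\in[0,1]^{2r}$, with entries that are multiples of $m^{-4}$, having the following property. For every $I\subseteq[m]$ with $|I|\le r$ and every $f\in\mathbb R^I$, the system $\langle c,v_j\rangle=f_j$, $j\in I$, has a solution with $\|c\|\le m^3\|f\|$.*

**Proof.** Draw the vectors independently and uniformly from $[0,1]^{2r}$. Consider the points of the cube within distance $m^{-2}$ of a fixed subspace of dimension $r-1$. They lie in a box with $r-1$ sides of length $2\sqrt{2r}$ and $r+1$ sides of length $2m^{-2}$. This box has volume at most $(4\sqrt{2r}\,m^{-2})^r$.

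There are at most $m^r$ ways to choose one vector and $r-1$ others, and $(4\sqrt{2r}/m)^r<1$. Hence, with positive probability, every vector is at distance at least $m^{-2}$ from the span of any $r-1$ others. In that case, for all $z\in\mathbb R^I$,

$$\Big\|\sum_{j\in I}z_jv_j\Big\|\ge m^{-2}\max_j|z_j|\ge8m^{-3}\|z\| .$$

Rounding the entries down to multiples of $m^{-4}$ changes the matrix $(v_j)_{j\in I}$ by at most $\sqrt2\,rm^{-4}\le m^{-3}$ in norm. Its smallest singular value therefore remains at least $m^{-3}$. ∎

## B Proofs of Results in Sec. 2 and Sec. 3

In the first two proofs, $(X,\mathbf y)$ denotes a dataset of $n+1$ examples indexed by $0,\dots,n$.**Proof of Prop. 1.** We use the method of moments, as in [24, 26]. The matrix $\Gamma=\mathbb E ww^\top$ belongs to $\mathcal S=\{G\succeq0:\operatorname{tr}G\le W^2\}$, and its range is contained in $U$. By independence, $\mathbb E[\mathbf y\mathbf y^\top|X]=X\Gamma X^\top$. Thus $f(G)=\mathbb E\|XGX^\top-\mathbf y\mathbf y^\top\|^2$ satisfies

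$$f(G)-f(\Gamma)=\mathbb E\|X(G-\Gamma)X^\top\|^2 .$$

For a convex objective, $T$ steps of averaged projected stochastic gradient descent give expected suboptimality at most the diameter of the domain times the bound on the stochastic gradients, divided by $\sqrt T$ [20]. Here the diameter is at most $2W^2$, and the gradients have norm at most $4(n+1)^2W^2$. We obtain $\hat\Gamma\in\mathcal S$ such that, on a fresh dataset, $\delta=\|X(\hat\Gamma-\Gamma)X^\top\|$ satisfies

$$\mathbb E\delta^2\le8(n+1)^2W^4/\sqrt T .$$

Let $Q_G(a)=\|G^{1/2}(x_0-\sum_{i=1}^na_ix_i)\|^2$ and $\tau=\varepsilon/d$. With $h=0$ and $D=\hat\Gamma/\tau$, Eq. (1) predicts $\sum_i\hat a_iy_i$ at $x_0$, where $\hat a$ minimizes $Q_{\hat\Gamma}(a)+\tau\|a\|^2$. Its mean square error given $(X,\hat\Gamma)$ is $Q_\Gamma(\hat a)$.

Comparison with $a=0$ gives $\|\hat a\|^2\le W^2/\tau$. Also, $|Q_{\hat\Gamma}(a)-Q_\Gamma(a)|\le(1+\|a\|^2)\delta$ for every $a$. Consequently, whenever $\|a\|^2\le k$,

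$$Q_\Gamma(\hat a)\le Q_\Gamma(a)+\varepsilon+(2+k+W^2/\tau)\,\delta .$$

Among $\Pi_Ux_0,\dots,\Pi_Ux_n$, select a basis of their span of maximal volume, breaking ties uniformly. By exchangeability, index $0$ is selected with probability at most $k/(n+1)$.

- If it is not selected, Cramer's rule gives $a$ with at most $k$ nonzero entries, all in $[-1,1]$, and $Q_\Gamma(a)=0$.
- If it is selected, take $a=0$. Then $Q_\Gamma(0)=\mathbb E[y_0^2|x_0]$, whose second moment is at most $\mathbb Ey^4$.

By Cauchy–Schwarz, $\mathbb EQ_\Gamma(a)\le\sqrt{k\,\mathbb Ey^4/(n+1)}$. A polynomial $T$ makes the expectation of the term containing $\delta$ at most $\varepsilon$. Dividing by two proves the claim. ∎

**Proof of Prop. 2.** We combine linearization by minors, as in [5], with a nested closure argument, as in [13].

Let $\omega$ be an alternating $j$-linear form on $\mathbb R^d$, which is a scalar when $j=0$. We say that $\omega$ *fits* a dataset if, for all indices $i_0<\dots<i_j$,

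$$\sum_{l=0}^j(-1)^l\,y_{i_l}\,\omega(x_{i_0},\dots,\widehat{x_{i_l}},\dots,x_{i_j})=0,\tag{8}$$

where the hat marks an omitted argument. These are linear equations in $\omega$. A tuple of $j$ inputs is *active* for a space of forms if some form in the space is nonzero on it.

*Training.* Let $\mathcal T_k$ contain all training datasets. For $j=k,\dots,0$, let $\Omega_j$ be the space of $j$-forms that fit all datasets in $\mathcal T_j$. Let $\mathcal T_{j-1}$ contain those datasets of $\mathcal T_j$ that have no active tuple for $\Omega_j$.

We claim that every dataset in $\mathcal T_j$ has $\dim XU\le j$. This is clear for $j=k$. Suppose it holds for $j$. For $u_1,\dots,u_j\in U$, consider the form $\omega(x_1,\dots,x_j)=\det(\langle x_i,u_l\rangle)_{i,l}$, with $\omega=1$ if $j=0$. The left side of Eq. (8) is then a minor of order $j+1$ of $[\mathbf y,Xu_1,\dots,Xu_j]$. On $\mathcal T_j$ it vanishes, because all columns lie in $XU$. Hence all these forms belong to $\Omega_j$. If $\dim XU=j$, one of them is nonzero on some tuple of inputs, so the dataset is not in $\mathcal T_{j-1}$. This proves the claim, and shows that $\mathcal T_{-1}$ is empty.

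*Prediction.* Find the largest $j$ for which the inputs $x_0,\dots,x_n$ of the new task contain an active tuple for $\Omega_j$. If some such tuple avoids $x_0$, choose $\omega\in\Omega_j$ nonzero on it and solve Eq. (8) for $y_0$. In all other cases, output zero. Both phases use exact linear algebra within the stated time.

*Error probability.* Suppose that training is run on all $T+1$ datasets, including the new one. The space of $j$-forms has dimension $\binom dj$, so $\Omega_j$ is already determined by at most $\binom dj$ members of $\mathcal T_j$. Mark these members for each $j$. In total, at most $(d+1)^k$ datasets are marked.

By downward induction on $j$, removing an unmarked dataset changes no $\Omega_j$. For such a dataset, the level $j$ found in the prediction phase exists, and the dataset belongs to $\mathcal T_j$ in the full run. Hence every form in $\Omega_j$ fits it. By exchangeability of the datasets, this conclusion fails for the new dataset with probability at most $(d+1)^k/(T+1)$.

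When the conclusion holds, the prediction is correct unless all active tuples at level $j$ contain index $0$. The level does not depend on the order of the inputs, and at most $k$ indices belong to all active tuples. By exchangeability of the examples, index $0$ is one of them with probability at most $k/(n+1)$. ∎

**Proof of Lemma 3.** Write $a_i=\sum_{\alpha=0}^{B-1}2^\alpha a_{i\alpha}$ and $s_i=\sum_{\nu=0}^{B-1}2^\nu s_{i\nu}$ in binary. Then

$$\langle a,s\rangle=\sum_{\alpha,\nu}2^{\alpha+\nu}S_{\alpha\nu},\qquad S_{\alpha\nu}=\sum_{i=1}^Na_{i\alpha}s_{i\nu}\in\{0,\dots,N\}.$$

For fixed $s$, each $S_{\alpha\nu}$ is linear in the bits of $\xi$. Moreover, $\mathrm{Dec}_s(\xi)=f(S,b)$ for a function $f$ with values in $\{-1,1\}$.

Let $N_\nu=\sum_is_{i\nu}$ and $I_\nu=\{z\in\{0,\dots,N\}:|z-N_\nu/2|\le\Delta\}$. This window is nonempty and has at most $2\Delta+1\le N$ elements. Define

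$$F_s(\xi)=\sum_{\alpha,\nu}\ \prod_{z\in I_\nu}(S_{\alpha\nu}-z)^2 .$$

This is a non-negative integer, and it vanishes exactly when $S_{\alpha\nu}\in I_\nu$ for all $\alpha,\nu$. Its degree is at most $4\Delta+2\le J$, and its value is at most $B^2N^{4\Delta+2}\le N^J$.

If $a$ is uniform, its bits are independent and uniform, because $q$ is a power of two. Hoeffding's inequality gives

$$\mathbb P(F_s\ne0)\le2B^2e^{-2\Delta^2/N}\le2B^2e^{-8\ell}\le2^{-10\ell}=m^{-5}.$$

For $z\in I_\nu$, let $\lambda_{\nu,z}(t)=\prod_{z'\in I_\nu\setminus\{z\}}(t-z')/(z-z')$ be the Lagrange polynomial. It has degree at most $2\Delta$, and its absolute value on $\{0,\dots,N\}$ is at most $N^{2\Delta}$. Set

$$P_s(\xi)=\sum_{\mathbf z}f(\mathbf z,b)\prod_{\alpha,\nu}\lambda_{\nu,z_{\alpha\nu}}(S_{\alpha\nu}),$$

where $\mathbf z$ ranges over the arrays with $z_{\alpha\nu}\in I_\nu$. Any function of $b$ is a polynomial of degree at most $B$ in its bits. Hence $\deg P_s\le2\Delta B^2+B\le J$, and $|P_s|\le N^{(2\Delta+1)B^2}\le N^J$. If $F_s(\xi)=0$, only the term $\mathbf z=S$ survives, and it equals $\mathrm{Dec}_s(\xi)$. ∎

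## C Proof of Thm. 4, Points 1–3

Invalid pools have zero labels and contribute no error to $\mathcal E_n(0,D)$. We therefore condition on a valid pool.

**Proof of points 1 and 3.** Let $V=U_s$ for point 1 and $V=\mathbb R^d$ for point 3, and take $D=\Lambda\Pi_V$. Since $w\in V$, Eq. (1) gives

$$w-w_{0,D}(Z_n)=\big(I+\Lambda\,\Pi_VX_n^\top X_n\Pi_V\big)^{-1}w .$$

This vector lies in $V$ and has norm at most $\|w\|\le d$. As $\Lambda\to\infty$, it converges to a vector orthogonal to all $\Pi_Vx_i$.

Let $H$ be the span of $\Pi_V\psi_1,\dots,\Pi_V\psi_m$. In both cases $\dim H\le\min(n,m)$. If the vectors $\Pi_Vx_i$ span $H$, the limiting predictor is exact on every input of the task.

Let $H'$ be a proper subspace of $H$. Some $\Pi_V\psi_j$ lies outside $H'$. Given the other coefficients, at most one value of $g_j$ puts $\Pi_Vx$ in $H'$, so $\mathbb P(\Pi_Vx\in H')\le1/M$. Hence the projections of the first $\dim H$ inputs span $H$, except with probability at most $m/M$. Dominated convergence and Eq. (2) give

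$$\lim_{\Lambda\to\infty}\mathcal E_n(0,\Lambda\Pi_V)\le md^2\,2^{-N}<1/d .\qquad∎$$

**Proof of point 2.** Let $u=R(u_P,0)$ and $D=m^2uu^\top$, so that $\|D\|=d^{o(1)}$. Give the test example index $0$. Write $z_i=\langle u,x_i\rangle$ and $\mathbf z=(z_1,\dots,z_n)$. By Eq. (1), the prediction is

$$\hat y=\frac{z_0\,\langle\mathbf z,\mathbf y_n\rangle}{\|\mathbf z\|^2+m^{-2}} .$$

Given the pool, the $z_i$ are independent copies of $m^{-1/2}\sum_jg_jP_s(\xi_j)$. Let $\pi=\max_j|P_s(\xi_j)|$. A valid pool has an unflagged element, so $1\le\pi\le N^J$. Also $\mathbb Ez_0^2\le\pi^2$.

Condition on all coefficients except one whose index attains $\pi$. Counting grid points in an interval gives $\mathbb P(|z_i|\le t\pi/\sqrt m)\le t+1/M$ for all $t>0$. Define

$$Y=\frac{\pi^2/m}{\|\mathbf z\|^2+m^{-2}}\le m\pi^2 .$$

Since $n\ge3$, we have $\mathbb P(Y>\tau)\le(\tau^{-1/2}+1/M)^3\le4(\tau^{-3/2}+M^{-3})$. Integrating over $1\le\tau\le m\pi^2$ gives

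$$\mathbb EY\le9+4m\pi^2M^{-3}\le10 .$$

If the pool has no flag, then $\pi=1$ and $z_i=y_i$ for all $i$. Thus

$$(\hat y-y_0)^2=y_0^2\Big(\frac{m^{-2}}{\|\mathbf z\|^2+m^{-2}}\Big)^2\le\frac{y_0^2\,Y}{m},$$

and the mean square error is at most $10/m$.

For any valid pool, $\|\mathbf y_n\|^2\le nm\le m^2$. Cauchy–Schwarz then gives $\hat y^2\le m^3\,z_0^2\,Y/\pi^2$. Since $z_0$ is independent of $Y$, we get $\mathbb E\hat y^2\le10m^3$, and hence $\mathbb E(\hat y-y_0)^2\le22m^3$.

By Eq. (3), a flag occurs with probability at most $m^{-4}$. Therefore

$$\mathcal E_n(0,D)\le\frac12\Big(\frac{10}m+\frac{22m^3}{m^4}\Big)=\frac{16}m .\qquad∎$$
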